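# A short proof of weak convergence for a two-step inertial method for the split common null point problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Okeke, Adamu, Promkam and Sunthrayuth studied a two-step inertial method with self-adaptive step sizes for the split common null point problem with multiple output sets in Hilbert spaces. We give a short, self-contained proof of their weak convergence theorem. A linear change of variable turns the method into a recursion without inertia, and the resulting error is controlled by the triangle inequality in $\ell^2$. Their three conditions on the inertial and relaxation parameters are replaced by a single weaker inequality. As in their analysis, the problem is assumed to have a solution, the fixed point operators are quasi-nonexpansive and satisfy the demiclosedness principle, the resolvent parameters are bounded away from zero, and the regularizing terms in the step sizes are bounded. The last two hypotheses appear in their supporting lemma but not in the statement of their theorem. We show that neither can be omitted.

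**Keywords:** Hilbert space; two-step inertial method; self-adaptive step size; split common null point problem; quasi-Fejér sequence

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 90C25

## 1. Introduction

All Hilbert spaces below are real, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $I$ for the identity, $F(U)$ for the fixed point set of an operator $U$, and $\to$ and $\rightharpoonup$ for strong and weak convergence.

Let $\mathcal H_1,\mathcal H_2$ be Hilbert spaces. For $j=1,\dots,r$ and $i=1,\dots,t$, let $U_j:\mathcal H_1\to\mathcal H_1$ be quasi-nonexpansive, let $\mathcal B_i:\mathcal H_2\to2^{\mathcal H_2}$ be maximal monotone, and let $\mathcal T_i:\mathcal H_1\to\mathcal H_2$ be bounded and linear. We consider the problem of finding a point of

$$\Upsilon:=\bigcap_{j=1}^rF(U_j)\cap\bigcap_{i=1}^t\mathcal T_i^{-1}(\mathcal B_i^{-1}0).\tag{1.1}$$

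Problems of this kind descend from the split feasibility problem of Censor and Elfving [4]. Censor and Segal [5] replaced its convex sets by fixed point sets, and Byrne et al. [3] replaced them by null sets of monotone operators. In 2021, Reich and Tuyen [12] treated the null point problem with multiple output sets, using step sizes that do not involve the norms $\|\mathcal T_i\|$.

Alvarez and Attouch [1] introduced inertia into the proximal point method for monotone operators, and Thong and Hieu [13] applied it to split common fixed point problems. Maulén, Fierro and Peypouquet [9] gave a concise analysis of one-step inertial iterations for families of quasi-nonexpansive operators. Combettes and Glaudin [6] allowed longer memory. When some extrapolation weights are negative, their general theorem assumes a summability condition on the iterates. Iyiola and Shehu [8] avoided such a condition for the proximal point method with the two-step extrapolation

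$$y_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\qquad\theta\ge0\ge\delta.\tag{1.2}$$

In 2023, Okeke et al. [10] combined (1.2) with the step sizes of [12] and a relaxation parameter $\rho\in(0,1)$ to solve (1.1); see Algorithm 3.2 below. Their main result [10, Theorem 3.5] gives weak convergence when $0\le\theta<1/2$ and

$$\begin{aligned}
&\text{(a)}\quad\theta<\frac{1-\rho}{1+\rho},\\
&\text{(b)}\quad\max\Big\{\frac{2\theta\rho}{1-\rho}-(1-\theta),\ \frac{\theta-1}{\theta+1}\big[\rho(2\theta+1)-(\theta-1)\big]\Big\}<\delta\le0,\\
&\text{(c)}\quad(2\rho-1)(\theta^2+\delta^2)+(2-\rho)(\theta-\delta)+\rho-2\delta\theta-1<0.
\end{aligned}\tag{1.3}$$

The proofs in [8, 10] follow a common plan. They expand $\|y_n-z\|^2$ by a three-point identity and build an energy from three squared distances and two squared increments. They then check that this energy is nonnegative and decreasing, and give a separate argument for uniqueness of the weak cluster point. The proof in [10] also studies the fixed points and demiclosedness of several composite operators.

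**Our Contributions.** We prove the theorem of [10] without these steps. Instead of $x_n$, we follow the point

$$p_n=\frac{x_n-\theta x_{n-1}-\delta x_{n-2}}{1-\theta-\delta},\qquad\text{which satisfies}\qquad p_{n+1}=p_n+\frac{x_{n+1}-y_n}{1-\theta-\delta}.\tag{1.4}$$

This recursion has no inertial term. One expansion of a square and one $\ell^2$ estimate show that $\|p_n-z\|$ converges for each $z\in\Upsilon$, and the ordinary Opial lemma applies. In place of (1.3), we need only $0\le\theta<1$, $\delta\le0$ and

$$2\rho(\theta-\delta)^2<(1-\theta-\delta)(1-\theta+\delta-\rho).\tag{1.5}$$

This is strictly weaker than (1.3). We keep the other hypotheses used in [10]: $\Upsilon\ne\emptyset$, demiclosedness of each $I-U_j$ at zero, and the bounds (A1) and (A2) stated in Section 3. These two bounds are assumed in [10, Lemma 3.4], on which [10, Theorem 3.5] rests, but are not repeated in that theorem. Example 4.2 shows that the theorem is false without either one.

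Several ingredients are borrowed. For $\delta=0$, the substitution (1.4) is the one used by Ghadimi, Feyzmahdavian and Johansson [7, proof of Theorem 1] for the heavy-ball method. They control the resulting cross term by values of the objective function, which are unavailable here. The numerator of $p_n$ also occurs in the final uniqueness step of [8, 10]. Bounding truncated $\ell^2$ norms and absorbing the error is the small-gain argument of control theory [14]. The step size estimate in Lemma 3.3 is a condensed form of the computation in [10, 12]. Our contribution is to combine the substitution with the $\ell^2$ bound in Lemma 3.4. No result of these papers is used in the proofs.

## 2. Preliminaries

Let $\mathcal H$ be a Hilbert space.

**Definition 2.1.** Let $U:\mathcal H\to\mathcal H$.

- $U$ is *quasi-nonexpansive* if $F(U)\ne\emptyset$ and $\|Ux-z\|\le\|x-z\|$ for all $x\in\mathcal H$ and $z\in F(U)$.
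- $I-U$ is *demiclosed at zero* if $u_n\rightharpoonup u$ and $u_n-Uu_n\to0$ imply $u\in F(U)$.

An operator $\mathcal B:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle f-g,x-y\rangle\ge0$ whenever $f\in\mathcal Bx$ and $g\in\mathcal By$. It is *maximal monotone* if it also has no proper monotone extension. In that case, by Minty's theorem (see [2]), the resolvent $J_\lambda^{\mathcal B}=(I+\lambda\mathcal B)^{-1}$ is single-valued and defined on all of $\mathcal H$ for each $\lambda>0$. By definition,

$$\lambda^{-1}(x-J_\lambda^{\mathcal B}x)\in\mathcal B(J_\lambda^{\mathcal B}x).\tag{2.1}$$

We recall two standard facts with their proofs.

**Lemma 2.2.** [2] *If $\mathcal B$ is maximal monotone, $f_n\in\mathcal Bh_n$, $h_n\rightharpoonup h$ and $f_n\to0$, then $0\in\mathcal Bh$.*

*Proof.* For $g\in\mathcal By$, pass to the limit in $\langle f_n-g,h_n-y\rangle\ge0$ to get $\langle0-g,h-y\rangle\ge0$. Maximality gives $0\in\mathcal Bh$. □

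**Lemma 2.3.** (Opial [11]) *Let $C\subset\mathcal H$ be nonempty. Suppose that $\lim_n\|p_n-z\|$ exists for each $z\in C$ and that every weak sequential cluster point of $\{p_n\}$ lies in $C$. Then $\{p_n\}$ converges weakly to a point of $C$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak sequential cluster points $z,z'$ coincide. The quantity

$$2\langle p_n,z-z'\rangle=\|p_n-z'\|^2-\|p_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Hence $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. □

## 3. Main result

The operators $U_j$, $\mathcal B_i$ and $\mathcal T_i$ are as in (1.1).

**Assumptions 3.1.** *The constants $\rho\in(0,1)$, $\theta\in[0,1)$ and $\delta\le0$ satisfy (1.5). The weights $w_j>0$ and $\delta_{i,n}\ge a>0$ satisfy $\sum_jw_j=\sum_i\delta_{i,n}=1$, and $\rho_{i,n}\in[c,d]\subset(0,2)$. The positive numbers $r_{i,n}$ and $\theta_{i,n}$ satisfy*

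*(A1)* $\ \inf_{i,n}r_{i,n}>0$;

*(A2)* $\ K:=\sup_{i,n}\theta_{i,n}<\infty$.

Put

$$s=\theta+|\delta|,\qquad\sigma=1-\theta-\delta=1-s+2|\delta|.$$

Then $\sigma>0$, and (1.5) reads $2\rho s^2<\sigma(1-s-\rho)$. Consequently,

$$s<1\qquad\text{and}\qquad\rho L<\sigma,\quad\text{where }L:=\frac{\sigma+2s^2}{1-s}.\tag{3.1}$$

The following is the method of [10], with names given to its intermediate quantities.

**Algorithm 3.2.**

***Step 1.*** *Take any $x_{-1},x_0,x_1\in\mathcal H_1$ and let $n=1$.*

***Step 2.*** *Define $y_n$ by (1.2) and compute*

$$\begin{aligned}
R_{i,n}&=(I-J_{r_{i,n}}^{\mathcal B_i})\mathcal T_iy_n,&\qquad\tau_{i,n}&=\frac{\rho_{i,n}\|R_{i,n}\|^2}{\|\mathcal T_i^*R_{i,n}\|^2+\theta_{i,n}},\\
u_n&=y_n-\sum_{i=1}^t\delta_{i,n}\tau_{i,n}\mathcal T_i^*R_{i,n},&x_{n+1}&=(1-\rho)y_n+\rho\sum_{j=1}^rw_jU_ju_n.
\end{aligned}$$

***Step 3.*** *Increase $n$ by one and repeat Step 2.*

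The first lemma concerns a single step and does not involve the inertia.

**Lemma 3.3.** *Let Assumptions 3.1 hold and let $z\in\Upsilon$. For Algorithm 3.2, put*

$$A_n=\sum_{i=1}^t\delta_{i,n}\tau_{i,n}\|R_{i,n}\|^2,\qquad D_n=\sum_{j=1}^rw_j\|y_n-U_ju_n\|^2.$$

*Then*

$$\|y_n-u_n\|^2\le dA_n,\qquad\|y_n-x_{n+1}\|^2\le\rho^2D_n,\tag{3.2}$$

$$2\langle y_n-x_{n+1},y_n-z\rangle\ge\rho D_n+\rho(2-d)A_n.\tag{3.3}$$

*Proof.* We have $\tau_{i,n}\|\mathcal T_i^*R_{i,n}\|^2\le d\|R_{i,n}\|^2$ and $y_n-x_{n+1}=\rho\sum_jw_j(y_n-U_ju_n)$. Thus (3.2) follows from the convexity of $\|\cdot\|^2$.

By (2.1), monotonicity and $0\in\mathcal B_i(\mathcal T_iz)$, we have $\langle R_{i,n},\mathcal T_iy_n-R_{i,n}-\mathcal T_iz\rangle\ge0$. Hence $\langle y_n-u_n,y_n-z\rangle\ge A_n$, and

$$\|U_ju_n-z\|^2\le\|u_n-z\|^2\le\|y_n-z\|^2-2A_n+dA_n.$$

Therefore

$$\begin{aligned}
2\langle y_n-U_ju_n,y_n-z\rangle&=\|y_n-U_ju_n\|^2+\|y_n-z\|^2-\|U_ju_n-z\|^2\\
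&\ge\|y_n-U_ju_n\|^2+(2-d)A_n.
\end{aligned}$$

Multiplying by $\rho w_j$ and summing over $j$ gives (3.3). □

The second lemma concerns the inertia and does not involve the operators.

**Lemma 3.4.** *Let $\rho,\theta,\delta$ be as in Assumptions 3.1. Let $\{x_n\}_{n\ge-1}$ be any sequence in $\mathcal H_1$, and define $y_n$ and $p_n$ by (1.2) and (1.4). Suppose that $z\in\mathcal H_1$ satisfies*

$$\|y_n-x_{n+1}\|^2\le\rho g_n\quad(n\ge1),\qquad\text{where }g_n:=2\langle y_n-x_{n+1},y_n-z\rangle.\tag{3.4}$$

*Then $\sum_ng_n<\infty$, $x_n-y_n\to0$, $p_n-y_n\to0$, and $\lim_n\|p_n-z\|$ exists.*

*Proof.* Write

$$v_n=x_n-x_{n-1},\qquad m_n=y_n-x_n=\theta v_n+\delta v_{n-1},\qquad e_n=x_{n+1}-y_n,\qquad q_n=\sigma(p_n-y_n).$$

The definition of $p_n$ gives $\sigma(p_{n+1}-p_n)=v_{n+1}-m_n=e_n$. It also gives $\sigma(p_n-x_n)=m_n+\delta v_n$, so that $q_n=(\theta+\delta)m_n+\delta v_n$. Expanding $\|\sigma(p_n-z)+e_n\|^2$, we obtain

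$$\sigma^2\|p_{n+1}-z\|^2=\sigma^2\|p_n-z\|^2-\sigma g_n+\varepsilon_n,\qquad\varepsilon_n:=\|e_n\|^2+2\langle e_n,q_n\rangle.\tag{3.5}$$

To bound the errors $\varepsilon_n$, fix $N\ge1$. Give tuples of vectors the norm $\|(h_1,\dots,h_k)\|=(\sum_l\|h_l\|^2)^{1/2}$, and set

$$V_N=\|(v_0,\dots,v_{N+1})\|,\qquad E_N=\|(v_0,v_1,e_1,\dots,e_N)\|.$$

Apply the triangle inequality in turn to $m_n=\theta v_n+\delta v_{n-1}$, to $v_{n+1}=e_n+m_n$, and to $q_n=(\theta+\delta)m_n+\delta v_n$. Since $|\theta+\delta|\le s$, this yields

$$\|(m_1,\dots,m_N)\|\le sV_N,\qquad V_N\le E_N+sV_N,\qquad\|(q_1,\dots,q_N)\|\le(s^2+|\delta|)V_N.$$

In particular, $V_N\le E_N/(1-s)$. The Cauchy–Schwarz inequality and (3.4) now give

$$\sum_{n=1}^N|\varepsilon_n|\le\Big(1+\frac{2(s^2+|\delta|)}{1-s}\Big)E_N^2=LE_N^2\le L\Big(\|v_0\|^2+\|v_1\|^2+\rho\sum_{n=1}^Ng_n\Big).\tag{3.6}$$

Summing (3.5) over $n=1,\dots,N$ and using (3.6), we get

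$$(\sigma-\rho L)\sum_{n=1}^Ng_n\le\sigma^2\|p_1-z\|^2+L\big(\|v_0\|^2+\|v_1\|^2\big).\tag{3.7}$$

Since $g_n\ge0$ and $\rho L<\sigma$, the series $\sum_ng_n$ converges. By (3.6), so does $\sum_n|\varepsilon_n|$, and then (3.5) shows that $\|p_n-z\|$ converges. Finally, (3.6) shows that $E_N$, and hence $V_N$, is bounded in $N$. Thus $v_n\to0$, which gives $m_n\to0$ and $q_n\to0$. □

**Theorem 3.5.** *Let $U_j$ be quasi-nonexpansive with $I-U_j$ demiclosed at zero $(1\le j\le r)$. Let $\mathcal B_i$ be maximal monotone and $\mathcal T_i$ be bounded and linear $(1\le i\le t)$. If $\Upsilon\ne\emptyset$ and Assumptions 3.1 hold, then every sequence $\{x_n\}$ produced by Algorithm 3.2 converges weakly to a point of $\Upsilon$.*

*Proof.* By Lemma 3.3, condition (3.4) holds for every $z\in\Upsilon$. Lemma 3.4 shows that $\|p_n-z\|$ converges for every such $z$, that $x_n-y_n\to0$ and $p_n-y_n\to0$, and that $g_n\to0$. By (3.3), $A_n\to0$ and $D_n\to0$. Together with (3.2), this gives

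$$u_n-y_n\to0\qquad\text{and}\qquad u_n-U_ju_n\to0\quad\text{for each }j.$$

By (A2), we also have

$$A_n\ge\frac{ac\,\|R_{i,n}\|^4}{\|\mathcal T_i\|^2\|R_{i,n}\|^2+K}.$$

The right side is a strictly increasing function of $\|R_{i,n}\|$ that vanishes at zero. Hence $R_{i,n}\to0$ for each $i$.

Suppose that $p_n\rightharpoonup x^*$ along a subsequence. Along that subsequence $u_n\rightharpoonup x^*$, so $x^*\in F(U_j)$ for each $j$ by demiclosedness. Along the same subsequence, $\mathcal T_iy_n-R_{i,n}\rightharpoonup\mathcal T_ix^*$. By (2.1) and (A1),

$$r_{i,n}^{-1}R_{i,n}\in\mathcal B_i(\mathcal T_iy_n-R_{i,n})\qquad\text{and}\qquad r_{i,n}^{-1}R_{i,n}\to0.$$

Lemma 2.2 gives $0\in\mathcal B_i(\mathcal T_ix^*)$ for each $i$, so $x^*\in\Upsilon$.

By Lemma 2.3, $\{p_n\}$ converges weakly to a point of $\Upsilon$. Since $x_n-p_n\to0$, so does $\{x_n\}$. □

It remains to check that this covers all the parameters admitted in [10].

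**Corollary 3.6.** ([10, Theorem 3.5], with (A1) and (A2) made explicit) *Theorem 3.5 remains true if (1.5) is replaced by $\theta<1/2$ and (1.3).*

*Proof.* Condition (b) gives $\delta>\theta-1$, that is, $s<1$. Since $s^2=\theta^2+\delta^2+2\theta|\delta|$, the left side of (c) equals

$$2\rho s^2-(1-s)(1-s-\rho)+4(1-\rho)\theta|\delta|.$$

Thus $2\rho s^2<(1-s)(1-s-\rho)$, and in particular $1-s-\rho>0$. As $1-s\le\sigma$, inequality (1.5) follows. □

## 4. Numerical examples

Both examples can be checked by hand. The first shows that (1.5) is strictly weaker than (1.3).

**Example 4.1.** For $(\rho,\theta,\delta)=(\frac12,\frac14,-\frac1{10})$, inequality (1.5) reads $\frac{49}{400}<\frac{51}{400}$, while the left side of (1.3)(c) is $\frac3{40}>0$. For $(\rho,\theta,\delta)=(\frac1{10},\frac35,0)$, inequality (1.5) reads $\frac9{125}<\frac3{25}$, although $\theta>\frac12$.

The second shows that neither (A1) nor (A2) can be deleted.

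**Example 4.2.** Let $\mathcal H_1=\mathcal H_2=\mathbb R$, $r=t=2$ and $U_j=\mathcal B_i=\mathcal T_i=I$, so that $\Upsilon=\{0\}$. Choose

$$\theta=\delta=0,\qquad\rho=w_j=\delta_{i,n}=\tfrac12,\qquad\rho_{i,n}=1,\qquad x_{-1}=x_0=x_1=1.$$

Both (1.3) and (1.5) hold. Let $r_{i,n}=r_n$ and $\theta_{i,n}=\theta_n$, and put $\lambda_n=r_n/(1+r_n)$. Algorithm 3.2 becomes

$$x_{n+1}=\Big(1-\frac{\lambda_n\tau_n}{2}\Big)x_n,\qquad\tau_n=\frac{\lambda_n^2x_n^2}{\lambda_n^2x_n^2+\theta_n}.$$

Hence $0<x_n\le1$ and $0\le x_n-x_{n+1}\le\frac12\min\{r_n,1/\theta_n\}$.

The choice $(r_n,\theta_n)=(2^{-n},1)$ violates only (A1), and the choice $(r_n,\theta_n)=(1,2^n)$ violates only (A2). In both cases $x_n\ge1-\sum_{k\ge1}2^{-k-1}=\frac12$ for all $n$, so $\{x_n\}$ does not converge to a point of $\Upsilon$.

## 5. Discussion

The energy in [8, 10] contains the negative term $-\theta\|x_{n-1}-z\|^2$, so its sign has to be checked, and its convergence is not the hypothesis of Opial's lemma. The quantity $\|p_n-z\|^2$ has neither drawback. On the operator side, (3.3) controls all residuals at once, so no fixed point set or demiclosedness property of a composite operator is needed. This also handles directly the dependence of the iteration map on $n$.

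The proof gives an explicit bound as well. Under the hypotheses of Theorem 3.5, if $x_{-1}=x_0=x_1$, then $p_1=x_1$, and (3.4) and (3.7) yield

$$\sum_{n=1}^\infty\|x_{n+1}-y_n\|^2\le\frac{\rho\sigma^2}{\sigma-\rho L}\operatorname{dist}(x_1,\Upsilon)^2.$$

For $\delta=0$, condition (1.5) becomes $\rho(1-\theta+2\theta^2)<(1-\theta)^2$. This is the constant-parameter condition for one-step inertia in [9, Remark 5]. We do not claim that (1.5) is optimal.

### Use of AI tools declaration

This article, including its proofs, was written by an AI system.
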